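# One Trajectory Barely Longer Than the Memory Suffices to Learn a Dynamical Directed Acyclic Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how many trajectories are needed to learn a dynamical directed acyclic graph (DDAG) when each is only slightly longer than the memory of the system. The nodes are driven by stationary Gaussian noises with a common power spectral density. If correlations extend over $L$ time steps, no number of trajectories of length $L$ is enough. It is shown that, for large $L$, one trajectory of length $(1+\varepsilon)L$ is enough, even with exponentially many nodes. The leading constant is one, whatever the in-degree, edge strength and conditioning. If correlations decay as $e^{-|l|/\tau}$, the sharp threshold is $\frac12\tau\log\tau$ samples, where the earlier guarantee is of order $\tau^2q\log(p/q)$ for $p$ nodes and in-degree $q$. The proof constructs a difference operator that cancels the cross terms in products of spectral estimates computed from the same record. As a result, the frequency average of every continuous function of the spectral density matrix can be estimated from such a record. For general Gaussian processes, a margin polynomial in $L$ is shown to be necessary.

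## 1 Introduction

In many networks, agents influence one another through delays and slow filters, and the available recording is not much longer than these effects last. Veedu, Deka and Salapaka [1] model such a network as a linear dynamical system (LDS) on a directed acyclic graph, which they call a DDAG. They recover the graph from order $q\log(p/q)$ trajectories, where $p$ counts the nodes and $q$ bounds the in-degree. Each trajectory has to be much longer than the correlation time.

Some condition on the length is unavoidable, since an edge whose delay exceeds the record cannot be seen in it. This article studies records that only just pass this test. One would expect to need many of them. A node with $q$ incoming filters of length $L$ has about $qL$ unknown coefficients, while a record of length $(1+\varepsilon)L$ supplies only $(1+\varepsilon)L$ noisy equations for them. The spectrogram of one record has rank one at every frequency. Nevertheless, one record determines the graph.

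### 1.1 Related Work

**Static DAGs:** Identifiability under equal noise variances is due to Peters and Bühlmann [2]. Chen, Drton and Wang [3] order the nodes greedily by conditional variance. The sample complexity is analyzed in [4], and without condition number bounds in [5].

**Networks of time series:** The algorithm of [1] carries the greedy rule over to conditional power spectral densities at one frequency. It shares its condition on the trajectory length with [6], which treats undirected topologies. For conditional independence graphs, the sufficient sample size of Jung [7] grows with the square of the correlation width, whereas the lower bound of [8] is essentially independent of that width. Penalized estimators are developed in [9, 10]. To the best of our knowledge, no earlier result identifies the leading constant in the dependence on memory.

**Functional estimation:** Approximating a function by a polynomial and estimating the monomials without bias is a standard method. The closest use is that of Kong and Valiant [11], who estimate a residual variance from too few samples to fit the regression. We follow their strategy, but their unbiased estimators multiply independent samples, which a single short record does not provide. Nonlinear functionals of the periodogram are treated in [12], for records much longer than the memory. Removing unwanted terms by differencing along directions in which they are constant is the device used to prove the Darmois–Skitovich theorem [13]. Here it is applied to Gaussian moment expansions.

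**Contribution:** Let $N^*$ be the shortest length of a single trajectory from which the DDAG can be learned, with edge strength and conditioning fixed.

1. If correlations vanish beyond lag $L$, then $N^*=(1+o(1))L$ if and only if $\log p=o(L)$.
2. In the family of [1], with correlation time $\tau$, we have $N^*=(\frac12+o(1))\tau\log\tau$ whenever $\log p=o(\tau\log\tau)$.
3. Below these thresholds, no number of independent trajectories helps.

The upper bounds follow from an estimation theorem for general stationary Gaussian processes (Theorem 4.1). In that generality, a record of length $L+L^{2/3}$ is too short, although it contains every lag with nonzero correlation (Theorem 5.3). The results are information theoretic. The constants in the lower-order terms are very large, and the estimator is not proposed for practical use.

Section 2 sets up the model, and Section 3 reduces reconstruction to frequency averages. Section 4 estimates these averages. Section 5 gives the lower bounds and the thresholds. The longer proofs are in the supplementary material.

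*Notations:* $\int F$ is the average of $F(\omega)$ over $[-\pi,\pi]$, and $L^1$ and $L^2$ norms in $\omega$ refer to this average. For a matrix, $\|\cdot\|$ is the spectral norm and $^*$ the conjugate transpose. We write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$. The imaginary unit is $\mathrm i$.

## 2 System model of DDAG

**LDS with equal noise spectra:** Let $G$ be a DAG on $\{1,\dots,p\}$, $p\ge2$, with parent sets $pa(i)$. A node set is *ancestral* if it contains the parents of all its members. The real-valued states obey
$$x_i=\sum_{j\in pa(i)}h_{ij}\star x_j+e_i .$$
The $e_i$ are independent centered stationary Gaussian processes with a common unknown power spectral density $\sigma(\omega)$. The filter $h_{ij}$ has transfer function $H_{ij}(\omega)$ and need not be causal. The autocorrelation $R(l)=\mathbb E[x(t+l)x(t)^T]$ is assumed absolutely summable. The power spectral density matrix (PSDM) is $\Phi(\omega)=\sum_lR(l)e^{-\mathrm i\omega l}$.

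**Definition 2.1.** For $0<\beta\le1\le M$, the family $\mathcal H=\mathcal H_{p,q}(\beta,M)$ consists of the systems with in-degree at most $q$ such that, for all $\omega$,
$$M^{-1}I\preceq\Phi(\omega)\preceq MI,\qquad |H_{ij}(\omega)|\ge\beta\quad\text{for every edge }j\to i .$$

**Definition 2.2.** A process has *memory $(L,\kappa)$* if $\sum_{|l|>L}R_{ij}(l)^2\le\kappa^2$ for all $i,j$. Two subfamilies of $\mathcal H$ are considered:

- $\mathcal H^{\rm fin}_L$ consists of the systems with memory $(L,0)$.
- $\mathcal H^{\rm exp}_\tau$ consists of those with $\|R(l)\|\le C_Re^{-|l|/\tau}$ for all $l$, where $C_R$ is fixed.

The second is the family of [1], whose decay parameter is $\rho=e^{1/\tau}$. For large $\tau$, Theorem 4.5 of [1] requires each trajectory to have length of order at least $\tau^2$.

**Sampling:** The data are $n$ trajectories of length $N$. As in [1], they are either independent (*restart and record*) or consecutive segments of one run (*continuous sampling*). The parameters of the family are known. We write $N^*(\cdot)$ for the least $N$ at which some estimator with $n=1$ errs with probability at most $1/3$ throughout the family.

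## 3 Reconstructing DDAGs from Averages of the PSDM

The conditional power spectral density used in [1] is
$$f(i,C,\omega)=\Phi_{ii}-\Phi_{iC}\Phi_{CC}^{-1}\Phi_{Ci}.$$
We use only the average of its reciprocal. With $J=C\cup\{i\}$, put
$$g(i,C)=\int\frac1{f(i,C,\cdot)}=\int[\Phi_{JJ}^{-1}]_{ii},\qquad g_0=\int\frac1\sigma,\qquad \Delta=\frac{\beta^2}{M^3}.$$

**Lemma 3.1.** *Consider a system in $\mathcal H$, and let $C$ contain neither $i$ nor a descendant of $i$. Then $g(i,C)=g_0$ if $pa(i)\subseteq C$, and $g(i,C)\le g_0-\Delta$ otherwise. Moreover, $|pa(i)|\le M^2/\beta^2$.*

*Proof.* Let $H_i$ be the $i$th row of $H$. The noise $e_i$ is independent of the states in $C\cup pa(i)$. The variational form of the Schur complement therefore gives
$$f(i,C,\omega)=\sigma+\min_{\operatorname{supp}a\subseteq C}(H_i-a)\Phi(H_i-a)^*\ \ge\ \sigma+\frac1M\sum_{j\notin C}|H_{ij}|^2 .$$
The minimum is zero if $pa(i)\subseteq C$. Since $\sigma\le f\le M$, we have $1/\sigma-1/f\ge(f-\sigma)/M^2$, and averaging gives the gap. Taking $C=\emptyset$ gives $\sum_j|H_{ij}|^2\le M^2$. ∎

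Hence we may assume $q\le M^2/\beta^2$. The static version of this observation appears in [5]. The following algorithm is the greedy scheme of [3, 1] with the metric $g$.

**Algorithm 1.** *Input:* estimates $\hat g(i,C)$ for $|C|\le q$. *Output:* $\hat G$.

1. Set $S=\emptyset$.
2. Repeat $p$ times:
   - (a) Choose $(i,C)$ maximizing $\hat g(i,C)$ over $i\notin S$, $C\subseteq S$, $|C|\le q$.
   - (b) Declare $j\in C$ a parent of $i$ if $\hat g(i,C)-\hat g(i,C\setminus\{j\})>\Delta/2$.
   - (c) Add $i$ to $S$.

**Lemma 3.2.** *If $|\hat g(i,C)-g(i,C)|<\Delta/4$ for all inputs, then $\hat G=G$.*

*Proof.* Suppose $S$ is ancestral, as it is initially. Then $S$ contains no descendant of any $i\notin S$, so Lemma 3.1 applies. Some $i\notin S$ has $pa(i)\subseteq S$, and the pair $(i,pa(i))$ scores above $g_0-\Delta/4$. Every pair that omits a parent scores below $g_0-3\Delta/4$. Thus the chosen pair has $pa(i)\subseteq C$, and $S$ stays ancestral. Deleting $j$ from $C$ lowers $g$ by at least $\Delta$ if $j$ is a parent, and leaves it unchanged otherwise. So step (b) is correct. ∎

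## 4 Finite Sample Analysis of Reconstructing DDAGs

Since $\Phi_{JJ}^{-1}$ is close to a polynomial in $\Phi_{JJ}$, it is enough to estimate the *spectral moments*
$$\mu=\int\prod_{a=1}^k\frac{\Phi_{i_aj_a}}M .\tag{1}$$
These are real, because $\Phi(-\omega)=\overline{\Phi(\omega)}$. Each factor is easy to estimate with small bias. But estimates from the same short record are correlated, and the resulting bias in their product is of the same order as $\mu$.

### 4.1 Non-Asymptotic Estimation Error for Spectral Moments

Divide $x$ by $\sqrt M$, so that $\Phi\preceq I$. Fix $\varepsilon,\eta\in(0,1]$ and $N\ge\max\{(1+\varepsilon)L,\,6k/\varepsilon\}$. Set
$$b=\Big\lfloor\frac{\varepsilon N}{6k}\Big\rfloor,\qquad \ell=\Big\lceil\frac Lb\Big\rceil,\qquad m=\ell+2k .$$
Then $mb\le L+\varepsilon N/2\le N$, $b\ge\varepsilon N/(12k)$ and $m\le12k/\varepsilon$. A record therefore determines the block transforms
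$$Y(t)=b^{-1/2}\sum_{s=tb}^{(t+1)b-1}x(s)e^{-\mathrm i\omega s}\in\mathbb C^p,\qquad 0\le t<m,$$
whose dependence on $\omega$ is suppressed.

Let $\lambda=\eta/(8k^2)$ and $z_a=e^{\mathrm ia\lambda/m}$ for $1\le a\le k$. For $u,v\in\{0,\dots,k-1\}^k$, define
$$P_a(u,v)=\sum_{|r|\le\ell+k}z_a^r\,Y_{i_a}(r_++u_a)\,\overline{Y_{j_a}(r_-+v_a)} .$$
Up to a known phase, this is a lag-window estimate of $\Phi_{i_aj_a}(\omega)$ whose two data windows are displaced by $u_a$ and $v_a$ blocks. Define integers $c(u,v)$ by the polynomial identity
$$\prod_{a\ne a'}(U_aV_{a'}-1)=\sum_{u,v}c(u,v)\prod_aU_a^{u_a}V_a^{v_a},\tag{2}$$
where the product on the left is over ordered pairs. Put
$$\psi=\frac1W\sum_{u,v}c(u,v)\prod_{a=1}^kP_a(u,v),\qquad W=\prod_{a<a'}|z_a-z_{a'}|^2.\tag{3}$$

Finally, let $B=(4m/\lambda)^{2k^2}$, and define $\varrho>0$ by $\varrho^{2k}=16kB(4k)^{2k}/\eta$. Let $\psi^\circ$ be the value of (3) after each $Y_i(t)$ is projected onto the disc of radius $\varrho$. The estimator $\hat\mu$ is the average of $\operatorname{Re}\int\psi^\circ$ over the $n$ trajectories.

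**Theorem 4.1.** *There is an absolute constant $C_0$ such that the following holds with $K_1=(2k/(\varepsilon\eta))^{C_0k^2}$. Let $x$ be any centered stationary Gaussian process with summable autocorrelation, $\Phi\preceq MI$ and memory $(L,1/K_1)$. If $N\ge\max\{(1+\varepsilon)L,K_1\}$, then for every $n\ge1$, under either sampling strategy,*
$$\mathbb P(|\hat\mu-\mu|>\eta)\le2e^{-nN/K_1}.$$

The full proof is in Section S1.

**Proof sketch:** Expand $\mathbb E\prod_aP_a$ over Gaussian pairings. Suppose a pairing joins the first variable of $P_a$ to the second variable of $P_{a'}$, with $a\ne a'$. By stationarity, its value is unchanged when $u_a$ and $v_{a'}$ increase together, so the factor $U_aV_{a'}-1$ removes it exactly. On the desired pairing, a displacement only produces a power of $z_a$, because the sum over $r$ runs past the memory. The $z_a$ are distinct, so this term survives. The margin $\varepsilon L$ provides the room for the displacements. Averaging over $\omega$ then gives concentration.

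**Corollary 4.2.** *Let $F$ be a continuous function on the $d\times d$ matrices between $0$ and $MI$, and let $\varepsilon,\eta\in(0,1]$. There is $K$ with the following property. For every $d$-variate process as in Theorem 4.1 with memory $(L,1/K)$, one trajectory of length $N\ge\max\{(1+\varepsilon)L,K\}$ estimates $\int F(\Phi)$ within $\eta$, with probability at least $1-Ke^{-N/K}$.*

*Proof.* Polynomials in the entries of a Hermitian matrix separate points and are closed under conjugation. Approximate $F$ within $\eta/2$ by the Stone–Weierstrass theorem, and apply Theorem 4.1 to each monomial. ∎

For spectra bounded away from singularity, this covers entropy rates, mutual information rates and averaged partial coherences.

### 4.2 Sample Complexity Bounds: Upper Bound

**Theorem 4.3.** *For $\varepsilon\in(0,1]$ there is $K=K(\varepsilon,\beta,M)$, satisfying*
$$\log K\le C_M\log^2(2/\beta)\,\big[\log^2(2/\beta)+\log(1/\varepsilon)\big]\tag{4}$$
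*with $C_M$ depending only on $M$, such that the following holds. Let the system belong to $\mathcal H_{p,q}(\beta,M)$ and have memory $(L,1/K)$, and let $\delta\in(0,1)$. If*
$$N\ge\max\{(1+\varepsilon)L,\,K\}\qquad\text{and}\qquad nN\ge K\log(p/\delta),$$
*then $G$ can be recovered with probability at least $1-\delta$, under either sampling strategy.*

*Proof.* Let $k=\lceil M^2\log(10M/\Delta)\rceil$. Since $\|I-\Phi_{JJ}/M\|\le1-M^{-2}$, the matrix $\Phi_{JJ}^{-1}$ is within $Me^{-k/M^2}\le\Delta/10$ of
$$\frac1M\sum_{s=0}^k\Big(I-\frac{\Phi_{JJ}}M\Big)^s=\frac1M\sum_{s=0}^k(-1)^s\binom{k+1}{s+1}\Big(\frac{\Phi_{JJ}}M\Big)^s .$$
For $s\ge1$, the average of $[(\Phi_{JJ}/M)^s]_{ii}$ is a sum of at most $(q+1)^k$ moments (1), indexed by closed walks. Define $\hat g(i,C)$ by estimating each of them with accuracy $\eta=\Delta/(20(2q+2)^k)$. If all these estimates succeed, then
$$|\hat g-g|\le\Delta/10+2^{k+1}(q+1)^k\eta=\Delta/5,$$
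and Lemma 3.2 applies.

There are at most $kp^k$ closed walks of length at most $k$, and $\log(2kp^k/\delta)\le2k\log(p/\delta)$. Theorem 4.1 and a union bound give the claim with $K=2kK_1$. Since $q\le M^2/\beta^2$, we have $k=O_M(\log(2/\beta))$ and $\log(1/\eta)=O_M(\log^2(2/\beta))$. This gives (4). ∎

**Remark 4.4.** The proof uses the edge condition only through $\int|H_{ij}|^2\ge\beta^2$. It also allows the in-degree to grow. If $M$ is fixed, $\beta\ge\exp(-(\log L)^{1/5})$ and $\varepsilon=1/\log L$, then $K=L^{o(1)}$. One trajectory of length $(1+o(1))L$ then suffices for $\log p\le L^{0.99}$, and the in-degree may be of order $\beta^{-2}$, which can exceed every power of $\log L$.

**Remark 4.5.** The proof of the lower bound on $n$ in [1, Theorem 5.1] compares the laws of one Fourier coefficient per trajectory. It therefore concerns estimators that keep one frequency. Theorem 4.3 shows that it does not extend to estimators that use whole trajectories.

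## 5 Sample Complexity Bounds: Lower Bound

In the next two statements, assume $p\ge5$, $q\ge1$, $\beta\le1/4$ and $M,C_R\ge2$. Theorem 5.1 is stated for restart and record. For continuous sampling, replace $(n,N)$ by $(1,nN)$.

**Theorem 5.1.** *Every estimator has worst-case error probability at least $1/2$ in each of the following cases:*

*(a) on $\mathcal H_L^{\rm fin}$, if $n(N-L)_+\le\beta^{-2}\log\frac{p-1}4$;*

*(b) on $\mathcal H_\tau^{\rm exp}$, for every $n$, if $\tau\ge\tau_0$ and $N\le\frac12\tau\log\tau-c_0\tau$. Here $c_0$ and $\tau_0$ are absolute constants.*

The proof, in Section S2, hides one edge at lags that the record barely reaches or misses. By Theorem 4.3, this is the only obstruction to leading order.

**Corollary 5.2.** *Fix $\beta,M,C_R$. The following hold uniformly in $q$.*

*(a) There is $\gamma=\gamma(\beta,M)\in(0,1)$ such that*
$$L+\beta^{-2}\log\tfrac{p-1}4\ <\ N^*(\mathcal H_L^{\rm fin})\ \le\ L+O\big(L^{1-\gamma}(\log p)^\gamma+\log p\big).$$
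*In particular, as $L\to\infty$, $N^*=(1+o(1))L$ if and only if $\log p=o(L)$.*

*(b) If $\tau\to\infty$ and $\log p=o(\tau\log\tau)$, then*
$$N^*(\mathcal H_\tau^{\rm exp})=\big(\tfrac12+o(1)\big)\tau\log\tau .$$
*If $\log p\le\tau^{0.99}$, the error term is $O(\tau\log\log\tau)$.*

*Proof.* The lower bounds are Theorem 5.1. By (4), we may take $K=K_0\varepsilon^{-1/\gamma}$ with $K_0$ and $\gamma$ fixed.

For (a), apply Theorem 4.3 with $\delta=1/3$ and $\varepsilon=\min\{1,(K_0\log(3p)/L)^\gamma\}$.

For (b), note that $\sum_{|l|>L}R_{ij}(l)^2\le C_R^2\tau e^{-2L/\tau}$. Hence the memory is $(L,1/K)$ for $L=\lceil\tau\log(C_RK\sqrt\tau)\rceil$. An arbitrarily small fixed $\varepsilon$ gives the first claim, and $\varepsilon=1/\log\tau$ gives the second. ∎

With memory $(L,0)$, the law of a record of length $L+1$ already determines $\Phi$. One might therefore expect a bounded or logarithmic margin to suffice in Theorem 4.1. It does not, even for a quadratic moment at inverse-polylogarithmic accuracy.

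**Theorem 5.3.** *Consider bivariate centered stationary Gaussian processes with memory $(L,0)$ and $\frac12I\preceq\Phi\preceq2I$. Let $N\le L+L^{2/3}$. For every test of*
$$\Phi_{12}\equiv0\qquad\text{against}\qquad\int|\Phi_{12}|^2\ge(\log L)^{-2}$$
*from one trajectory, the two worst-case error probabilities sum to at least $1-o(1)$ as $L\to\infty$.*

The proof is in Section S3. Conversely, Theorem 4.1 with $k=2$ gives a consistent test when $N\ge L+L^{1-c}$, for a small absolute $c>0$. The margin needed for this problem thus lies between $L^{2/3}$ and $L^{1-c}$.

## Conclusion

For a DDAG with long memory, the number of trajectories needed falls from infinity to one as their length crosses a sharp threshold. The threshold is $L$ for finite memory and $\frac12\tau\log\tau$ for exponential decay. The exact width of the transition is not determined here. In particular, the processes in Theorem 5.3 are not equal-spectrum DDAGs, and it remains open whether DDAG recovery itself requires a polynomial margin.

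## References

[1] M. S. Veedu, D. Deka, M. V. Salapaka. Information theoretically optimal sample complexity of learning dynamical directed acyclic graphs. AISTATS, 2024. arXiv:2308.16859.

[2] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.

[3] W. Chen, M. Drton, Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.

[4] M. Gao, W. M. Tai, B. Aragam. Optimal estimation of Gaussian DAG models. AISTATS, 2022.

[5] C. Daskalakis, V. Kandiros, R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

[6] H. Doddi, D. Deka, S. Talukdar, M. Salapaka. Efficient and passive learning of networked dynamical systems driven by non-white exogenous inputs. AISTATS, 2022.

[7] A. Jung. Learning the conditional independence structure of stationary time series: a multitask learning approach. arXiv:1404.1361.

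[8] G. Hannak, A. Jung, N. Görtz. On the information-theoretic limits of graphical model selection for Gaussian time series. arXiv:1403.0740.

[9] J. K. Tugnait. On sparse high-dimensional graphical model learning for dependent time series. arXiv:2111.07897.

[10] J. K. Tugnait. Conditional independence graph learning from dependent data via time-delay embedding. arXiv:2611.34616.

[11] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[12] G. Faÿ. Moment bounds for non-linear functionals of the periodogram. arXiv:0807.5096.

[13] A. M. Kagan, Yu. V. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[14] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[15] E. M. Stein. *Harmonic Analysis*. Princeton, 1993.

[16] R. A. DeVore, G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

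---

# Supplementary Material

## S1 Proof of Theorem 4.1

After rescaling, $\Phi\preceq I$ and the memory is $(L,\kappa)$ with $\kappa=1/K_1$. Every finite collection of samples then has covariance at most $I$. Also $\sum_lR_{ij}(l)^2\le1$, by Parseval's identity.

The statistic $\psi$ is a linear combination of monomials of degree $2k$ in the $Y_i(t)$ and their conjugates. Each $P_a$ has at most $2m$ terms, $\sum|c(u,v)|\le2^{k^2}$, and $|z_a-z_{a'}|\ge\lambda/(2m)$ for $a\ne a'$. The moduli of the coefficients of $\psi$ therefore sum to at most
$$2^{k^2}(2m)^k/W\le B.\tag{5}$$

### S1.1 Second moments of the block transforms

Define $Y(t)$ for all $t\in\mathbb Z$ by the same formula, and let $\Lambda(y)=(1-|y|)_+$. Counting the pairs of samples at each lag gives
$$\mathbb E[Y(t+r)Y(t)^*]=\Gamma(r):=\sum_l\Lambda(l/b-r)R(l)e^{-\mathrm i\omega l}.\tag{6}$$
For each $l$, the weights $\Lambda(l/b-r)$ sum to one over $r$. If $|l|\le L$, they vanish for $|r|>\ell$. Parseval's identity thus gives, for any constants with $|\alpha_r|\le1$,
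$$\Big\|\sum_{|r|>\ell}\alpha_r\Gamma_{ij}(r)\Big\|_{L^2}\le\kappa.\tag{7}$$

For $|z|=1$, the matrix $\sum_rz^r\Gamma(r)$ is a value of the continuous spectral density of the sequence $Y$. The $Y_i(t)$ are linear forms in $x$ with orthonormal coefficient vectors, so this density lies between $0$ and $I$. Consequently
$$T_a:=\sum_{r\in\mathbb Z}z_a^r\Gamma_{i_aj_a}(r)\qquad\text{satisfies}\qquad|T_a|\le1 .$$

By (6), $T_a$ is obtained from $\Phi_{i_aj_a}$ by multiplying its $l$th coefficient by $\sum_r\Lambda(l/b-r)z_a^r$. This multiplier is within $\ell k\lambda/m\le k\lambda$ of one when $|l|\le L$, and within $2$ of one always. Hence $\|T_a-\Phi_{i_aj_a}\|_{L^2}\le k\lambda+2\kappa$. Replacing the factors one at a time,
$$\Big|\int\prod_aT_a-\mu\Big|\le\frac\eta8+2k\kappa.\tag{8}$$

Since $x$ is real, we also need the moments without conjugation. Let $D(\nu)=b^{-1/2}|\sum_{s=0}^{b-1}e^{\mathrm i\nu s}|$. Substituting $R(l)=\int\Phi(\nu)e^{\mathrm i\nu l}$ shows that $|\mathbb E[Y_i(t)Y_j(t')]|$ is at most the average over $\nu$ of $D(\nu-\omega)D(\nu+\omega)$.

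For $|\nu|\le\pi$ we have $D(\nu)\le\min\{\sqrt b,\pi/(\sqrt b|\nu|)\}$, so $\int D\le(1+\log b)/\sqrt b$. The map $(\nu,\omega)\mapsto(\nu-\omega,\nu+\omega)$ preserves the uniform measure on the torus. Therefore
$$\big\|\mathbb E[Y_i(t)Y_j(t')]\big\|_{L^1}\le\frac{(1+\log b)^2}b\le\frac4{\sqrt b}.\tag{9}$$

### S1.2 Cancellation of the cross terms

By Isserlis' formula, the expectation of a product of centered jointly Gaussian variables is the sum, over all pairings, of the products of the pair expectations. Apply it to each monomial of $\psi$. There are three kinds of pairing.

*Pairings that join two unconjugated variables.* There are at most $(2k)^k$ of these, and every pair expectation has modulus at most one. By (5) and (9), their total contribution to $\mathbb E\psi$ has $L^1$ norm at most $4B(2k)^k/\sqrt b$.

Every other pairing joins the unconjugated variable of $P_a$ to the conjugated variable of $P_{\pi(a)}$, for some permutation $\pi$. For fixed summation indices $r_1,\dots,r_k$, its value is
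$$\varphi_\pi(u,v)=\prod_az_a^{r_a}\,\Gamma_{i_aj_{\pi(a)}}\big((r_a)_++u_a-(r_{\pi(a)})_--v_{\pi(a)}\big).$$
This formula is defined for all $u,v\in\mathbb Z^k$. Let $U_a$ and $V_a$ act on such functions by increasing $u_a$ and $v_a$, respectively, by one. These operators commute, and (2) gives
$$\sum_{u,v}c(u,v)\varphi_\pi(u,v)=\Big[\prod_{a\ne a'}(U_aV_{a'}-1)\,\varphi_\pi\Big](0,0).$$

*Permutations other than the identity.* Choose $a$ with $a'=\pi(a)\ne a$. The variables $u_a$ and $v_{a'}$ enter $\varphi_\pi$ only through $u_a-v_{a'}$. So $(U_aV_{a'}-1)\varphi_\pi=0$, and the contribution is exactly zero.

*The identity.* After summing over $r_1,\dots,r_k$, the $a$th factor is
$$\sum_{|r|\le\ell+k}z_a^r\,\Gamma_{i_aj_a}(r+u_a-v_a)=z_a^{v_a-u_a}\big(T_a-E_a(u,v)\big).$$
Here $E_a$ collects the terms of $T_a$ outside the shifted range. Since $|u_a-v_a|<k$, all their indices exceed $\ell$ in modulus, so $\|E_a\|_{L^2}\le\kappa$ by (7). Each factor has modulus at most $2m$. Dropping the $E_a$ one at a time therefore changes the contribution by at most $kB\kappa$ in $L^1$, by (5). What remains is $\prod_aT_a$ multiplied by
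$$\frac1W\sum_{u,v}c(u,v)\prod_az_a^{v_a-u_a}=\frac1W\prod_{a\ne a'}\Big(\frac{z_{a'}}{z_a}-1\Big)=1 .$$

Combining the three cases with (8),
$$\Big|\mathbb E\int\psi-\mu\Big|\le\frac\eta8+3kB\kappa+\frac{4B(2k)^k}{\sqrt b}.\tag{10}$$

### S1.3 Truncation and concentration

Consider a monomial $y_1\cdots y_{2k}$ of $\psi$. Projection onto the disc preserves phases and does not increase moduli. It therefore changes the monomial by at most
$$\prod_s|y_s|\cdot\mathbf 1\{\max_s|y_s|>\varrho\}\ \le\ \varrho^{-2k}\prod_s|y_s|\sum_s|y_s|^{2k}.$$
Each $y_s$ is a complex-valued centered Gaussian with $\mathbb E|y_s|^2\le1$, so $\mathbb E|y_s|^{4k}\le(4k)^{2k}$. Hölder's inequality and (5) give
$$\mathbb E|\psi-\psi^\circ|\le2kB(4k)^{2k}\varrho^{-2k}=\eta/8 .$$

Since $m\le12k/\varepsilon$, both $B$ and $\varrho^{2k}$ are at most $(2k/(\varepsilon\eta))^{O(k^2)}$, with an absolute implied constant. Also $\kappa=1/K_1$ and $b\ge\varepsilon K_1/(12k)$. For large $C_0$, the last two terms of (10) thus sum to at most $\eta/4$. Hence $|\mathbb E\hat\mu-\mu|\le\eta/2$.

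Now change one record by a vector $h$. By Parseval's identity, each $Y_i(t)$ changes by at most $\|h\|_2/\sqrt b$ in $L^2$. The projection is $1$-Lipschitz and $\varrho\ge1$, so $\int\psi^\circ$ changes by at most $2kB\varrho^{2k}\|h\|_2/\sqrt b$. By Cauchy–Schwarz, $\hat\mu$ is a Lipschitz function of all the data with constant
$$\theta=2kB\varrho^{2k}/\sqrt{nb}.$$

Under either sampling strategy, the data form a Gaussian vector with covariance at most $I$. A $\theta$-Lipschitz function of such a vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\theta^2)}$ [14, Theorem 5.6]. Take $t=\eta/2$ and use $b\ge\varepsilon N/(12k)$. For large $C_0$, we get $t^2/(2\theta^2)\ge nN/K_1$. ∎

## S2 Proof of Theorem 5.1

Take $\sigma=1$. For $1\le j<p$, consider the system whose only edge is $j\to p$, with a transfer function $H$ satisfying $\beta\le|H|\le1/2$. The nontrivial $2\times2$ block of $\Phi$ has determinant $1$ and trace at most $9/4$. Its eigenvalues lie in $[1/2,2]$, so the system belongs to $\mathcal H$.

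**Ensemble A (finite memory).** Let $H=\beta e^{-\mathrm i\omega L}$, which gives memory $(L,0)$. The coordinates of a record are independent, except for $(N-L)_+$ disjoint pairs $(x_j(t-L),x_p(t))$. The product of the coordinate marginals does not depend on $j$. The Kullback–Leibler divergence of the data from this product is
$$\tfrac12n(N-L)_+\log(1+\beta^2)\le\tfrac12n(N-L)_+\beta^2 .$$
By Fano's inequality, the worst-case error probability is at least
$$1-\frac{\frac12n(N-L)_+\beta^2+\log2}{\log(p-1)}.$$
This is at least $1/2$ under the hypothesis of (a).

**Ensemble B (exponential decay).** We need a filter with modulus bounded below and uniformly small coefficients. For $d>0$, let
$$w(\omega)=\exp\big(\mathrm id\,\omega(\pi-|\omega|)\big),\qquad|\omega|\le\pi .$$
This function is $\pi d$-Lipschitz on the circle. Its Fourier coefficients are real, since $w(-\omega)=\overline{w(\omega)}$. Van der Corput's lemma bounds the integral of $e^{\mathrm i\phi}$ over an interval by $8/\sqrt{\min|\phi''|}$ [15, Ch. VIII]. Applied on $[-\pi,0]$ and $[0,\pi]$, it bounds every coefficient of $w$ by $2/\sqrt d$.

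Let $D_0=\lfloor\tau/2\rfloor$. The Jackson kernel $\mathcal J$ is an even nonnegative trigonometric polynomial of degree at most $D_0$, with $\int\mathcal J=1$ and $\int|\omega|\mathcal J\le c_1/D_0$ for an absolute $c_1$ [16, Ch. 7]. Take $d=D_0/(3\pi c_1)$, so that $|\mathcal J*w-w|\le1/3$. Then $P=\frac32\mathcal J*w$ satisfies $1\le|P|\le3/2$. Its coefficients are real and have modulus at most $c_2/\sqrt\tau$, for an absolute $c_2$.

Let $N_0=\lfloor\frac12\tau\log\tau-c_0\tau\rfloor$, and take $\tau_0$ large enough that $N_0>\tau$. Set
$$H=\beta e^{-\mathrm i\omega(N_0+D_0)}P .$$
The autocorrelation is nonzero only in three ranges.

- At lag $0$, its norm is at most $1+9/64\le C_R$.
- For $0<|l|\le2D_0$, only $R_{pp}(l)$ can be nonzero, and $|R_{pp}(l)|\le9/64\le C_Re^{-1}\le C_Re^{-|l|/\tau}$.
- For $N_0\le|l|\le N_0+2D_0$, only one cross-correlation can be nonzero, and its modulus is at most $c_2/\sqrt\tau$. Here $C_Re^{-|l|/\tau}\ge e^{c_0-1}/\sqrt\tau$, which is larger once $c_0$ is large.

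So all $p-1$ systems lie in $\mathcal H_\tau^{\rm exp}$. A record of length $N\le N_0$ contains no lag at which a cross-correlation is nonzero. Its law does not depend on $j$, which proves (b). ∎

## S3 Proof of Theorem 5.3

It suffices to treat $N=L+w$ with $w=\lfloor L^{2/3}\rfloor$. For $\xi=(a_l,a'_l,h_l)_{|l|\le L}$, define
$$R_{11}(l)=\mathbf 1_{l=0}+a_l+a_{-l},\qquad R_{22}(l)=\mathbf 1_{l=0}+a'_l+a'_{-l},\qquad R_{12}(l)=R_{21}(-l)=h_l,$$
with $R(l)=0$ for $|l|>L$. Let $[\xi]=\sup_\omega\|\Phi(\omega)-I\|$. When $[\xi]\le1/2$, this defines a process in the class. The record then has a density $f_\xi$ on $\mathbb R^{2N}$, with covariance $\Sigma\succeq I/2$.

**An approximate differential equation.** The characteristic function of $f_\xi$ at $y=(y_1,y_2)$ is
$$\exp\Big(-\tfrac12\|y\|_2^2-\sum_{|l|\le L}\big[a_lA_{11}(l)+a'_lA_{22}(l)+h_lA_{12}(l)\big]\Big),$$
where $A_{ij}(l)=\sum_ty_i(t+l)y_j(t)$. The operator
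$$\square=\sum_{|l|\le L}\big(\partial_{h_l}^2-\partial_{a_l}\partial_{a'_l}\big)$$
multiplies it by the homogeneous quartic
$$Q(y)=\sum_{|l|\le L}\big[A_{12}(l)^2-A_{11}(l)A_{22}(l)\big].$$
Hence $\square f_\xi=Q(\partial_x)f_\xi$.

By Parseval's identity, the sums of $A_{12}(l)^2$ and of $A_{11}(l)A_{22}(l)$ over *all* lags both equal $\int|\hat y_1|^2|\hat y_2|^2$. So $-Q$ equals the sum of the same bracket over $L<|l|<N$. For these lags, each $A_{ij}(l)$ has at most $w$ terms. Thus $Q$ is a sum of at most $4w^3$ monomials with signs $\pm1$. No monomial occurs more than eight times, so the coefficient vector of $Q$ has Euclidean norm $O(w^{3/2})$.

Let $P$ be any homogeneous polynomial of degree $d$. In whitened coordinates, $P(\partial_x)f_\xi/f_\xi$ is a Hermite polynomial of order $d$. Its second moment is $d!$ times the squared norm of its symmetric coefficient tensor. Whitening multiplies this norm by at most $\|\Sigma^{-1/2}\|^d\le2^{d/2}$. By Cauchy–Schwarz, $\|P(\partial_x)f_\xi\|_1$ is therefore at most $\sqrt{2^dd!}$ times the Euclidean norm of the coefficients of $P$. Here and below, $\|\cdot\|_1$ is the norm of $L^1(\mathbb R^{2N})$. Taking $P=Q$ and $P=A_{ij}(l)$ gives
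$$\|\square f_\xi\|_1=O(w^{3/2}),\qquad\|\partial f_\xi\|_1=O(\sqrt N),\tag{11}$$
where $\partial$ is any first partial derivative in $\xi$.

**A path of priors.** Let $s^2=1/(L\log^2L)$. For $t\in[0,1]$, let $\pi_t$ be the centered Gaussian law of $\xi$ with
$$\operatorname{Var}a_l=\operatorname{Var}a'_l=s^2,\qquad\operatorname{Cov}(a_l,a'_l)=-ts^2/2,\qquad\operatorname{Var}h_l=ts^2,$$
and all other covariances zero. For bounded smooth $F$ with bounded derivatives, Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb E_{\pi_t}F=\frac{s^2}2\,\mathbb E_{\pi_t}\square F.\tag{12}$$

Under $\pi_t$, each entry of $\Phi(\omega)-I$ is Gaussian with variance $O(\log^{-2}L)$. By Bernstein's inequality for trigonometric polynomials, its supremum is at most twice its maximum on a grid of $O(L)$ points. Hence, uniformly in $t$,
$$\pi_t([\xi]\ge1/4)\le O(L)\,e^{-c\log^2L}\tag{13}$$
for an absolute $c>0$.

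The seminorm $[\xi]$ is $O(\sqrt L)$-Lipschitz. Mollifying the indicator of $\{[\xi]\le3/8\}$ gives a smooth cutoff $\chi$ with values in $[0,1]$. It equals $1$ on $\{[\xi]\le1/4\}$, is supported in $\{[\xi]<1/2\}$, and has first and second derivatives of size $L^{O(1)}$.

Apply (12) to $F=\chi(\xi)f_\xi(x)$, take absolute values, and integrate over $x$ and $t$. The terms containing a derivative of $\chi$ are supported on the event in (13). By (11), they contribute $o(1)$. Therefore
$$\big\|\mathbb E_{\pi_1}[\chi f_\xi]-\mathbb E_{\pi_0}[\chi f_\xi]\big\|_1\le O(s^2w^{3/2})+o(1)=o(1).$$

Under $\pi_0$, we have $\Phi_{12}\equiv0$. Under $\pi_1$, the quantity $\int|\Phi_{12}|^2=\sum_lh_l^2$ equals $(2+o(1))\log^{-2}L$ with probability tending to one. Together with (13), this shows that the two functions above are within $o(1)$ in $L^1$ of a mixture of null densities and a mixture of alternative densities, respectively. These mixtures have total variation distance $o(1)$, so the error probabilities of any test sum to at least $1-o(1)$. ∎
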